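# Queueing Analysis of Unicast IPTV With Brownian User Mobility and Adaptive Modulation and Coding: Overload Without Blocking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cell with adaptive modulation and coding (AMC) loses traffic by blocking new requests and by dropping connections that move into a more expensive zone. Existing queueing analyses describe mobility by Markovian transitions between zones, under which a large overloaded cell always blocks a positive fraction of its requests. This paper asks whether the same holds when users follow Brownian motion, the short-step limit of the random walk mobility model. For sharp zone boundaries without hysteresis, it does not. As the capacity $K$ grows at a fixed load $\rho$, the blocking rate tends to zero if and only if $\rho\le\rho_*$, where $\rho_*>1$ is explicit. For $1<\rho<\rho_*$, the blocking rate is $K^{-1+o(1)}$, and the excess traffic is removed by dropping. For $\rho<1$, the order of the dropping rate is determined, and it exceeds the blocking rate by a factor of order at least $K$. For two zones and $1<\rho<\rho_*$, the limiting dropping rate is found in closed form. In this case the idle bandwidth has order $K^{1/3}$, with a limit law given by fractional Brownian motion of index $1/4$.

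**Index Terms.** Adaptive modulation and coding (AMC), bandwidth usage, blocking rate, Brownian motion, dropping rate, loss system, user mobility.

## I. Introduction

A unicast Internet Protocol Television (IPTV) connection needs a fixed bit rate throughout its session. Under adaptive modulation and coding (AMC), the resources that deliver this rate depend on the modulation and coding scheme (MCS), and hence on the position of the user. A full cell may therefore block a new request, or drop a connection whose user moves away from the base station. An interruption is usually considered worse than a refusal, so it matters how the losses are divided.

Li [1] modeled such a cell by concentric zones with Markovian transitions between them, and derived approximate formulas for the blocking rate, dropping rate, and bandwidth usage. The last experiment in [1] simulates a random walk in the cell, measures its transition rates, and inserts them into the formulas. The agreement is good for the parameters tested.

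Other analyses also assume static users or mobility by jumps. Without mobility, the stationary distribution has product form [2], and a large cell has nonvanishing blocking exactly when its load exceeds one [3]. Fluid limits of large loss networks were obtained in [4], and networks whose calls jump between nodes were treated in [5]. New call blocking and handoff blocking were compared for slow and fast users in [6]. The effect of user speed on blocked and cut streaming calls was evaluated in [7], and temporary interruptions were studied in [8]. In the model of [1] with fixed transition rates, dropping is at most a constant multiple of blocking, so overload forces blocking.

This paper asks whether an overloaded cell still has to block when the random walk of [1] has very short steps, so that users follow Brownian motion. No earlier treatment of this question is known to the author. A Brownian user near a zone boundary crosses it again and again, and each outward crossing is a fresh demand for bandwidth. These demands turn out to be frequent enough to remove connections before new requests find the cell full.

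The zone occupancies are no longer a Markov chain, so their balance equations are not available. The cell is instead compared with one of unlimited capacity, in which lost users keep moving. Writing a loss system as an unlimited system minus its losses is a familiar device; see [9] for a recent use. Here it is combined with a conditional expectation identity, which controls the number of users very close to the zone boundaries. Three other ideas are borrowed. The underload estimate follows the clustering picture of Pickands [10]. The index $1/4$ is known from currents of diffusing particles [11], [12]. Queues driven by fractional Brownian motion were studied by Norros [13].

The contributions concern Brownian users, sharp zone boundaries, and capacity $K\to\infty$ at a fixed load $\rho$. First, for $\rho<1$, the order of the dropping rate is determined, and blocking is shown to be smaller by a factor of order at least $K$ (Theorem 1). Second, for any number $M\ge2$ of zones, the threshold for nonvanishing blocking moves from $1$ to an explicit $\rho_*>1$ (Theorem 2). Third, the blocking rate is $K^{-1+o(1)}$ for $1<\rho<\rho_*$ (Theorem 3). Finally, in the same range and with two zones, the limiting dropping rate and the limit law of the idle bandwidth are derived (Theorem 4).

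Section II gives the model, and Section III contains the analysis. Section IV evaluates the formulas with parameters from [1], and Section V concludes.

## II. System Model

The cell is the open unit disk. Let $M\ge2$ and $1=r_0>r_1>\dots>r_M=0$. Zone $m$ is $Z_m=\{r_m\le|x|<r_{m-1}\}$, with area fraction $\sigma_m$. The circles $\Gamma_j=\{|x|=r_j\}$, $1\le j<M$, are called *switching circles*. A connection at $x\in Z_m$ uses bandwidth $c(x)=c_m$, where $c_1>\dots>c_M>0$. The total usage is $Y(t)$, and the idle bandwidth is $V(t)=K-Y(t)$.

Requests arrive as a Poisson process of rate $\lambda=\nu K$, at uniform positions. Watching times are exponential with mean $1/\mu$. As in [1], a user who reaches the edge of the cell is handed over and leaves. Users follow independent planar Brownian motions with generator $D\nabla^2$. This is the limit of the random walk of [1] when its step length $d$ tends to zero and its speed $f$ satisfies $fd=4D$. All parameters except $K$ and $\lambda$ are fixed.

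A request in Zone $m$ is blocked if $V<c_m$. A user who reaches $\Gamma_j$ from inside is dropped if $V<c_j-c_{j+1}$. Almost surely, two users are never on prescribed circles at the same instant. Indeed, the law of their two radii is locally absolutely continuous with respect to planar Brownian motion, which does not hit points. Thus the rule is unambiguous, and **$V<c_1$ on a short interval after every loss**. The unlimited cell empties infinitely often, and the stationary regime is obtained by applying the rules from its last empty time.

In this regime let $B_m=\Pr\{V<c_m\}$. The blocking rate is $P_b=\sum_m\sigma_mB_m$. The dropping rate $P_d$ is the fraction of requests that are admitted and later dropped. Normalization per MCS change, as in [1], is not meaningful for Brownian paths.

For comparison, consider Markovian mobility with fixed rates $v_{ij}$. Drops then occur at rate at most $(K/c_M)B_1\max v_{ij}$, while $P_b\ge\sigma_1B_1$. Hence
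$$P_d=O(P_b)\qquad\text{under Markovian mobility.}\tag{1}$$

Let $h(x)$ be the mean time that a user starting at $x$ stays in the unlimited cell. Let $h_0(x)$ be the mean time until the user leaves or first reaches a switching circle. With $\gamma=\sqrt{\mu/D}$ and the modified Bessel functions $I_0,K_0$,
$$\mu h(x)=1-\frac{I_0(\gamma|x|)}{I_0(\gamma)},\qquad \mu h_0(x)=1-a_mI_0(\gamma|x|)-a_m'K_0(\gamma|x|)\quad\text{on }Z_m.$$
Here $a_M'=0$, and the other coefficients make $h_0$ vanish on the boundary circles of each zone. Define
$$\rho=\frac{\nu}{\pi}\int ch\,dx,\qquad \rho_*=\frac{\int ch\,dx}{\int ch_0\,dx},\qquad w_m=\frac{c_m\int_{Z_m}h_0\,dx}{\int ch_0\,dx}.\tag{2}$$
The load $\rho$ is the mean usage of the unlimited cell divided by $K$. Since $h>h_0$, one has $\rho_*>1$. The weights $w_m$ are positive and sum to one.

## III. Queueing Analysis Under Brownian Mobility

In the proofs, time is scaled so that $D=1$. The letters $C$ and $b$ denote large and small positive constants that are independent of $K$ and may change between lines. Write $\Lambda=\ln K$, and let $\|\cdot\|_n$ be the $L^n$ norm. Suprema and oscillations in time are taken over a countable dense set containing the endpoints.

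### A. Comparison With a Cell of Unlimited Capacity

Let $p_s(x,y)$ be the transition density of a user, killed at rate $\mu$ and at the edge. It is symmetric. The users of the unlimited cell therefore form a Poisson process of density $Ku(x)$, where $u=\nu h/\pi$. Let $u_j$ be the value of $u$ on $\Gamma_j$, and let $\hat Y(t)$ be the usage of the unlimited cell.

The *type* $\alpha$ of a loss is the zone in which the request was blocked or the circle on which the user was dropped. Let $U_\alpha$ be the uniform distribution on that set, and put
$$p_\alpha(s,x)=\int p_s(y,x)\,U_\alpha(dy),\qquad q_\alpha(s)=\int c(x)p_\alpha(s,x)\,dx.$$
The value of $p_\alpha(s,\cdot)$ on $\Gamma_j$ is denoted by $p_{\alpha j}(s)$.

**Lemma 1.** *For $s,v>0$,*
$$p_\alpha(s,x)+|q_\alpha'(s)|\le Cs^{-1/2}e^{-\mu s},\qquad \int_0^\infty|p_{\alpha j}(s+v)-p_{\alpha j}(s)|\,ds\le C\sqrt v.$$
*Moreover, $q_\alpha\ge b$ on $(0,1]$, and $q_{\Gamma_j}(0+)=(c_j+c_{j+1})/2$.*

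*Proof.* The bound on $p_\alpha$ follows by comparison with the Gaussian density. For $s\ge1$, the bound on $q_\alpha'$ follows from the eigenfunction expansion of $p_s$. That expansion also shows that $s\mapsto\iint p_s\,dU\,dU$ is decreasing and convex for every finite positive measure $U$.

By polarization, $p_{\alpha j}$ is a linear combination of three such functions, each at most $Cs^{-1/2}$. This gives the integral bound. If $\alpha$ is a zone, then $q_\alpha$ is a linear combination of such functions in which $U$ is area on a union of zones. Each of them decreases by at most $C\sqrt s$ on $(0,s]$, so convexity bounds its derivative by $Cs^{-1/2}$.

For $\alpha=\Gamma_j$, compare $\int p_s(x,y)c(y)\,dy$ with its whole-plane analogue with initial values $c_{j+1}$ inside $\Gamma_j$ and $c_j$ outside. Near $\Gamma_j$, the difference solves the killed heat equation with zero initial values, so it is smooth up to $s=0$. In the whole plane, a path started on $\Gamma_j$ is inside that circle at time $s$ with probability
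$$\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\big(1-e^{-r_j^2\cos^2\vartheta/s}\big)\,d\vartheta.$$
This tends to $1/2$ as $s\downarrow0$ and has derivative $O(s^{-1/2})$. Finally, each $q_\alpha$ is positive and continuous, with a positive limit at zero. ∎

Let $(T_k,\alpha_k)$ be the times and types of the losses. Let $\mathcal A$ be the $\sigma$-field generated by these and by the radii of the connected users at all times. A lost user, who continues in the unlimited cell, is called a *ghost*.

**Lemma 2.** *Given $\mathcal A$, the radial motions of the ghosts are independent, and ghost $k$ moves as a user started from $U_{\alpha_k}$ at time $T_k$. In particular,*
$$X(t):=E[\hat Y(t)\mid\mathcal A]=Y(t)+G(t),\qquad G(t)=\sum_{T_k\le t}q_{\alpha_k}(t-T_k).\tag{3}$$

*Proof.* At each loss, replace the user's remaining path and watching time by fresh independent ones. Losses occur at stopping times, so the strong Markov property shows that the law is unchanged. The fresh variables never affect the connected users. Neither does the position of a blocked request within its zone. ∎

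Let $N(s)$ be the number of losses in $(0,s]$. Call a user of the unlimited cell *active* in an interval if the user arrives, leaves, or touches a switching circle during it. For an interval of length $s\le1$, the number of active users is Poisson with mean at most $CK\sqrt s$, and it bounds the number of losses.

**Lemma 3.** *For $K^{-2}\le s\le1$,*
$$\|\operatorname{osc}_{[0,s]}X\|_8\le C(K\sqrt s)^{1/2},\qquad \|\operatorname{osc}_{[0,s]}X\|_\Lambda\le C\big[(\Lambda K\sqrt s)^{1/2}+\Lambda\big],\tag{4}$$
$$\|N(s)\|_\Lambda\le C\big[Ks+(\Lambda K\sqrt s)^{1/2}+\Lambda\big].\tag{5}$$

*Proof.* By conditional Jensen's inequality, it suffices to prove (4) for $\hat Y$. An increment of $\hat Y$ over time $s$ is a mean-zero compound Poisson sum of bounded terms, one for each active user. Bernstein's inequality bounds its $L^n$ norm by $C[(nK\sqrt s)^{1/2}+n]$.

Divide $[0,s]$ into $2^{i_0}$ equal parts of length between $K^{-2}$ and $2K^{-2}$. On each part, the oscillation is at most $c_1$ times the number of active users, so its $L^n$ norm is at most $Cn$. For $n=\Lambda$, a maximum over $K^2$ variables costs a factor $e^2$. For $n=8$, dyadic chaining gives the bound
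$$C\sum_{i\le i_0}2^{i/8}\big(K\sqrt{s2^{-i}}\big)^{1/2}\le C(K\sqrt s)^{1/2}.$$
This proves (4).

If $N(s)>0$, take $t$ just after the last loss in $(0,s]$. Then $Y(t)>Y(0)-c_1$, so $G(t)-G(0)\le\operatorname{osc}_{[0,s]}X+c_1$. By Lemma 1,
$$bN(s)\le\operatorname{osc}_{[0,s]}X+c_1+C\sum_{T_k\le0}\int_{-T_k}^{s-T_k}v^{-1/2}e^{-\mu v}\,dv.$$
Let $s\le\delta<1$. Group the losses of age at most $\delta$ into intervals of length $s$, and the older ones into unit intervals. By stationarity and $\|N(1)\|_\Lambda\le CK$, the last term has norm at most
$$C\sqrt\delta\,\|N(s)\|_\Lambda+C\delta^{-1/2}Ks.$$
For a small fixed $\delta$, the first part is absorbed on the left, which gives (5). For $s>\delta$, use $N(s)\le N(1)$. ∎

### B. Dropping Rate for Scenario Without Overload

Suppose that $\rho<1$. Put $g(\theta)=\int(e^{\theta c}-1)u\,dx$, let $\theta>0$ solve $g'(\theta)=1$, and define
$$\Pi_K=K^{-1/2}e^{-K(\theta-g(\theta))}.$$

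**Theorem 1.** *If $\rho<1$, then $bK\Pi_K\le P_d\le CK\Pi_K$ and $P_b\le C\Pi_K$ for all large $K$.*

*Proof.* Let $S$ be a compound Poisson variable with bounded jumps. Suppose that it contains an independent term equal to $c_1$ times a Poisson variable of mean at least $bK$. This remains true after tilting by $e^{\theta S}$, so every unit interval has tilted probability at most $CK^{-1/2}$. Consequently, for all $z$,
$$\Pr\{S>z\}\le CK^{-1/2}e^{-\theta z}Ee^{\theta S}.\tag{6}$$
In particular, $\Pr\{\hat Y>K-z\}\le Ce^{\theta z}\Pi_K$. Since $Y\le\hat Y$, this gives $P_b\le C\Pi_K$.

In an interval of length $K^{-2}$, let $n$ be the number of active users, which is Poisson with bounded mean. The usage of the inactive users is independent of $n$ and at most $\hat Y(0)$. A loss requires this usage to exceed $K-c_1n$. Hence
$$EN(K^{-2})\le C\Pi_KE[ne^{\theta c_1n}]\le C\Pi_K,$$
and so $P_d\le CK\Pi_K$.

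For the lower bound, note that the tilted law of $\hat Y$ has mean $K$ and variance of order $K$. By the Berry–Esseen theorem, it gives probability at least $bK^{-1/2}$ to $(K,K+C]$. Thus $\Pr\{\hat Y>K\}\ge b\Pi_K$.

Let $\xi,\xi'$ be the bandwidths of a user at times $0$ and $s\le1$, taken as zero when the user is absent. Then
$$e^{\theta(\xi+\xi')/2}=\tfrac12e^{\theta\xi}+\tfrac12e^{\theta\xi'}-\tfrac12\big(e^{\theta\xi/2}-e^{\theta\xi'/2}\big)^2.$$
On average, at least $bK\sqrt s$ users are in different zones at these two times. Therefore $S=(\hat Y(0)+\hat Y(s))/2$ satisfies $\ln Ee^{\theta S}\le Kg(\theta)-bK\sqrt s$, and (6) yields
$$\Pr\{\hat Y(0)>K,\ \hat Y(s)>K\}\le C\Pi_Ke^{-bK\sqrt s}.$$

The time that $\hat Y$ spends above $K$ during $[0,1]$ thus has mean at least $b\Pi_K$ and second moment at most $C\Pi_KK^{-2}$. By the Cauchy–Schwarz inequality, it is positive with probability at least $bK^2\Pi_K$.

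A ghost is present whenever $\hat Y>K$. The mean number of ghosts present at some time in $[0,1]$ is at most $\lambda(P_b+P_d)(1+1/\mu)$. Hence $P_b+P_d\ge bK\Pi_K$, and the bound on $P_b$ completes the proof. ∎

By (6), the product form with the same mean zone populations also gives a blocking rate $O(\Pi_K)$. It therefore underestimates the lost traffic by a factor of order at least $K$.

### C. Fluid Description of a Large Cell

The next two lemmas show that the cell is rarely full while some switching circle has a positive density of users. Let $\chi$ equal $0$ on $[0,1]$, equal $1$ on $[2,\infty)$, and be linear in between. For $0<\delta\le1/8$, define the smoothed densities
$$\phi_j^{K,\delta}(t)=u_j-\frac1K\sum_{T_k<t}\chi\Big(\frac{t-T_k}\delta\Big)p_{\alpha_kj}(t-T_k),\qquad \Phi^{K,\delta}=\sum_j\phi_j^{K,\delta}.$$
For a fixed $A\ge1$, put $\ell=A\Lambda/K$. Let $R_j$ be the ring of points within $\ell$ of $\Gamma_j$, and let $n_j(t)$ count the connected users in it.

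**Lemma 4.** *For $t=0$ and for $t=-\ell^2$, with $C$ independent of $A$ and $\delta$,*
$$\limsup_{K\to\infty}\Big\|\frac{n_j(t)}{K|R_j|}-\phi_j^{K,\delta}(0)\Big\|_\Lambda\le C\big(A^{-1/2}+\delta^{1/2}\big).$$

*Proof.* Let $\hat n_j$ be the corresponding count in the unlimited cell. Lemma 2 gives
$$n_j(t)=E[\hat n_j(t)\mid\mathcal A]-\sum_{T_k\le t}\int_{R_j}p_{\alpha_k}(t-T_k,x)\,dx.$$
By the inequalities of Bernstein and Jensen, the first term differs from $K\int_{R_j}u$ by at most $CK\ell A^{-1/2}$ in $L^\Lambda$.

A ghost of age $v$ contributes at most $C\min(1,\ell/\sqrt v)$ to the sum. By (5), the ghosts of age at most $2\delta$ contribute a term of norm at most
$$C\sum_{s=4^i\ell^2\le8\delta,\ i\ge0}\frac\ell{\sqrt s}\big[Ks+(\Lambda K\sqrt s)^{1/2}\big]\le CK\ell\big(\delta^{1/2}+A^{-1/2}\big).$$

For $v\ge\delta$, the first derivatives of $p_\alpha(v,x)$ are bounded by $C_\delta e^{-\mu v}$. Also $\|\sum_{T_k\le0}e^{\mu T_k}\|_\Lambda\le CK$. Hence, for the older ghosts, replacing the average over $R_j$ by the value on $\Gamma_j$ and shifting time by $\ell^2$ cost $o(1)$ after normalization. ∎

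**Lemma 5.** *For each $\varepsilon>0$ and all sufficiently small $\delta$,*
$$\Pr\{V(0)<c_1,\ \Phi^{K,\delta}(0)\ge\varepsilon\}=O(\Lambda^2/K).$$

*Proof.* Take $A$ large and $\delta$ small. By Lemma 4 and Markov's inequality, outside an event of probability $M/K$, the condition $\Phi^{K,\delta}(0)\ge\varepsilon$ implies $n_j(-\ell^2)\ge b\varepsilon A\Lambda$ for some $j$.

Let $S$ be the bandwidth that the users connected at time $-\ell^2$ use at time $0$ in the unlimited cell. Unless an arrival or a drop occurs in between, $S=Y(0)\le K$. The exception has probability at most $2\lambda\ell^2=O(\Lambda^2/K)$. In particular, $\Pr\{S>K\}=O(\Lambda^2/K)$.

Condition on a configuration at time $-\ell^2$ with $n_j\ge b\varepsilon A\Lambda$. Each user in $R_j$ ends in each of $Z_j$ and $Z_{j+1}$ with probability at least a constant $b_0>0$. Its final zone can thus be generated by a fair coin with probability $2b_0$. Consequently,
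$$S=S'+(c_j-c_{j+1})J,$$
where $J$ is binomial $(n',1/2)$ given $(S',n')$, and $n'$ is binomial $(n_j,2b_0)$. For large $A$, Chernoff's bound gives $n'\ge b_0n_j$ and $J\le3n'/4$ outside probability $2/K$.

Let $i_1=\lceil c_1/(c_j-c_{j+1})\rceil$. For $i\le3n'/4$ and large $n'$, the binomial probability of $i$ is at most $C$ times that of $i+i_1$. Adding $i_1$ to $J$ moves any value of $S$ in $(K-c_1,K]$ above $K$. Hence, conditionally on the configuration,
$$\Pr\{K-c_1<S\le K\}\le C\Pr\{S>K\}+2/K.$$
Averaging over configurations proves the lemma. ∎

For bounded measurable loss intensities $\beta_\alpha\ge0$ on $\mathbb R$, define
$$y(t)=\rho-\sum_\alpha\int_0^\infty q_\alpha(s)\beta_\alpha(t-s)\,ds,\qquad \phi_j(t)=u_j-\sum_\alpha\int_0^\infty p_{\alpha j}(s)\beta_\alpha(t-s)\,ds,$$
and $\Phi=\sum_j\phi_j$. By Lemma 1, $y$ is Lipschitz and each $\phi_j$ is Hölder continuous with exponent $1/2$. Write $\beta_m$ for the blocking intensity in Zone $m$. Call $\beta$ a *fluid path* if:

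- **(F1)** $y\le1$ and $\phi_j\ge0$ for all $j$;
- **(F2)** every $\beta_\alpha$ vanishes almost everywhere on $\{y<1\}$;
- **(F3)** every blocking intensity $\beta_m$ vanishes almost everywhere on $\{\Phi>0\}$.

The following limit holds even after conditioning on rare events, which is what will give a rate of decay for $P_b$.

**Lemma 6.** *Let $E_K$ be events with $K\Pr(E_K)/\Lambda^2\to\infty$ along a sequence of values of $K$. Conditionally on $E_K$, the measures*
$$\beta_\alpha^K=K^{-1}\sum_{k:\,\alpha_k=\alpha}\delta_{T_k}$$
*are tight in the vague topology, and every limit is almost surely a fluid path. If $E_K=\{V(0)<c_1\}$, every limit also has $y(0)=1$ and $\Phi(0)=0$.*

*Proof.* Eventually $\Pr(E_K)\ge1/K$. Conditioning then multiplies $L^\Lambda$ norms by at most $e$, and a variable exceeds $e^2$ times its original norm with conditional probability at most $1/K$. Thus (5) gives tightness and a deterministic bound on the densities of all limits. It also shows that losses before time $-L$ contribute $O(e^{-\mu L})$ in conditional mean to $G/K$ and $\phi_j^{K,\delta}$, uniformly on a fixed bounded interval.

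Pass to a convergent subsequence and a Skorokhod representation. The distribution functions of $\beta^K_\alpha$ converge locally uniformly, and the kernels have bounded variation. Hence $G/K\to\rho-y$ and $\phi_j^{K,\delta}\to\phi_j^\delta$ locally uniformly in probability, where $|\phi_j^\delta-\phi_j|\le C\sqrt\delta$.

By (4) and $\|X(0)-\rho K\|_\Lambda=o(K)$, one also has $X/K\to\rho$. So $Y/K\to y$, which proves $y\le1$ and (F2). Lemma 4 gives $\phi_j\ge0$ after letting $A\to\infty$ and $\delta\to0$.

By Lemma 5, the mean number of requests that arrive in a bounded interval while $V<c_1$ and $\Phi^{K,\delta}\ge\varepsilon$ is $O(\Lambda^2)$. Its conditional mean is therefore $o(K)$. Letting $\delta\to0$ and then $\varepsilon\to0$ proves (F3).

If $E_K=\{V(0)<c_1\}$, then $y(0)=1$. Lemma 5 gives $\Pr\{\Phi^{K,\delta}(0)\ge\varepsilon\mid E_K\}\to0$, so $\Phi(0)=0$. ∎

### D. Blocking Rate for Scenario With Overload

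The fluid usage is now divided between users who have touched a switching circle and users who have not. Let $\tau$ be the first time that a Brownian path reaches a switching circle or the edge. Let $f_j(s,x)$ be the density of $\tau$, starting from $x$, on the event that $\Gamma_j$ is reached at time $\tau$. Put $k_j(s)=\int c(x)f_j(s,x)\,dx$. Let $S_m(s)=\Pr\{\tau>s\}$ for a uniform start in $Z_m$. Define
$$W[\psi](t)=\sum_j\int_0^\infty e^{-\mu s}k_j(s)\psi_j(t-s)\,ds,\qquad \Delta(t)=\sum_mc_m\int_0^\infty e^{-\mu s}S_m(s)\beta_m(t-s)\,ds.$$
For every bounded $\beta$,
$$y=\rho/\rho_*-\Delta+W[\phi].\tag{7}$$

To see this, use the symmetry of $p_s$ to write the fluid density at $(t,x)$ as
$$\int_0^\infty\!\!\int p_s(x,z)\Big[\frac\nu\pi\,dz-\sum_\alpha\beta_\alpha(t-s)U_\alpha(dz)\Big]ds.$$
This density equals $\phi_j$ on $\Gamma_j$ and zero on the edge. Split the path from $x$ at time $\tau$, and integrate against $c(x)$. Paths with $\tau>s$ give $\rho/\rho_*-\Delta$. By the strong Markov property, the others give $W[\phi]$.

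The next lemma plays the role of Hopf's boundary lemma.

**Lemma 7.** *Let the $\psi_j\ge0$ be bounded, with $\psi_j(t-v)\le C\sqrt v$ for a given $t$ and all $v\ge0$. Then $W=W[\psi]$ satisfies*
$$\limsup_{s\downarrow0}\frac{W(t)-e^{-\mu s}W(t-s)}s\le0.$$
*In particular, if $W$ attains its maximum at $t$, then $W(t)=0$.*

*Proof.* The path stopped at $\tau$ has a symmetric transition density, and $c$ is constant on each zone. Hence
$$k_j(v)-k_j(v+s)=\int c(x)\Pr\nolimits_x\{\tau\le s\}f_j(v,x)\,dx.\tag{8}$$
Thus $k_j$ is decreasing, and $vk_j(v)\le\int_0^vk_j\le C\sqrt v$.

Let $z$ be the distance from $x$ to $\Gamma_j$. For a small fixed $v_0$, one has $f_j(v,x)\ge bzv^{-3/2}$ whenever $z^2\le v\le v_0$. For linear Brownian motion leaving an interval, this follows from the method of images. It transfers to the radial motion, stopped on leaving a fixed thin ring bordering $\Gamma_j$, because the Girsanov density is bounded below. Restricting (8) to $z\le\sqrt s$ now gives
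$$k_j(v)-k_j(v+s)\ge bsv^{-3/2},\qquad s\le v\le v_0.$$

The difference $W(t)-e^{-\mu s}W(t-s)$ equals
$$\sum_j\Big\{\int_0^se^{-\mu v}k_j(v)\psi_j(t-v)\,dv-\int_s^\infty e^{-\mu v}\big[k_j(v-s)-k_j(v)\big]\psi_j(t-v)\,dv\Big\}.$$
With $\Psi(v)=\sum_j\psi_j(t-v)$, it is therefore at most
$$C\int_0^sv^{-1/2}\Psi(v)\,dv-bs\int_{2s}^{v_0}v^{-3/2}\Psi(v)\,dv.$$
The first term is $O(s)$. If $\int_0^{v_0}v^{-3/2}\Psi\,dv$ diverges, the whole expression is negative for small $s$. If it converges, the first term is at most $Cs\int_0^sv^{-3/2}\Psi\,dv=o(s)$.

At a maximum, the quotient in the lemma has lower limit at least $\mu W(t)$, which forces $W(t)=0$. ∎

**Lemma 8.** *Every fluid path has $\Delta\equiv(\rho/\rho_*-1)^+$. If $\rho<\rho_*$, then $y(t)=1$ implies $\Phi(t)>0$.*

*Proof.* The functions $y$, $\Delta$, and $W=W[\phi]$ are Lipschitz. Since $S_m$ is decreasing, $\Delta'\le-\mu\Delta$ at almost every time at which all $\beta_m$ vanish.

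At almost every other time, (F1)–(F3) give $y=1$, $y'=0$, and $\Phi=0$. Hölder continuity makes Lemma 7 applicable, and (7) gives
$$\Delta'=W'\le-\mu W=-\mu(\Delta+1-\rho/\rho_*).$$
With $\Delta_*=(\rho/\rho_*-1)^+$, both cases yield $\Delta'\le-\mu(\Delta-\Delta_*)$. Since $\Delta$ is bounded on $\mathbb R$, it follows that $\Delta\le\Delta_*$. The reverse inequality follows from (7), (F1), and $\Delta\ge0$.

If $\rho<\rho_*$, then $W=y-\rho/\rho_*$. Wherever $y=1$, the function $W$ has a positive maximum, so Lemma 7 excludes $\Phi=0$ there. ∎

**Theorem 2.** *For every $M\ge2$ and $\rho>0$,*
$$\lim_{K\to\infty}\sum_{m=1}^Mw_mB_m=\Big(1-\frac{\rho_*}{\rho}\Big)^+.\tag{9}$$
*Hence $P_b\to0$ if and only if $\rho\le\rho_*$. If $\rho\ge\rho_*$, then among the admitted users who reach a switching circle, the fraction dropped tends to one.*

*Proof.* Define $\Delta^K(0)$ as $\Delta(0)$, with $\beta^K$ in place of $\beta$. It is bounded in $L^2$, and its mean is $(\rho/\rho_*)\sum_mw_mB_m$. Lemma 6 without conditioning and Lemma 8 show that it converges in probability to $\Delta_*$. This proves (9).

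Let $\rho\ge\rho_*$. A user cannot be dropped before touching a switching circle. By Little's law and (9), the connected users who have not touched one use on average
$$K(\rho/\rho_*)\Big(1-\sum_mw_mB_m\Big)=K-o(K).$$
The mean number of other connected users is therefore $o(K)$. So, for each fixed $s>0$, users who remain connected for time $s$ after their first touch arise at rate $o(K)$.

By (9), first touches by admitted users occur at rate at least $bK$. The probability that such a user would finish or be handed over within the next $s$ time units tends to zero with $s$. Letting $K\to\infty$ and then $s\to0$ proves the last claim. ∎

**Theorem 3.** *Let $M\ge2$ and $1<\rho<\rho_*$. Then $\liminf P_d>0$, and for every $\varepsilon>0$ and all large $K$,*
$$K^{-1-\varepsilon}\le P_b\le\frac{C\ln^2K}{K}.$$

*Proof.* Suppose that the upper bound fails. Since $P_b\le B_1$, Lemma 6 applies to $E_K=\{V(0)<c_1\}$ along a subsequence. It produces a fluid path with $y(0)=1$ and $\Phi(0)=0$, contrary to Lemma 8.

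Taking means in (3) gives
$$(\rho-1)K\le EG(0)\le\lambda(P_b+P_d)c_1/\mu.$$
Since $P_b\to0$, it follows that $\liminf P_d>0$.

For the lower bound, fix $0<\varepsilon<1$ and an integer $n>5/\varepsilon$. Constants may now depend on $\varepsilon$. Put $t_0=K^{-2}$, and redefine $\ell=K^{-1-\varepsilon}$. Call a time *clear* if no user of the unlimited cell is within $\ell$ of a switching circle. Consider the following events in the unlimited cell.

- **(a)** None of the times $it_0/n$, $1\le i\le n$, is clear.
- **(b)** During some subinterval of $[0,3t_0]$ of length $\ell^2$, more than $n$ users come within $\ell\Lambda$ of a switching circle.
- **(c)** During some such subinterval, a user arrives or leaves, and some time is not clear.

The mean number of users who are within $\ell$ of a switching circle at each of $i$ specified grid times is at most $CK\ell(\ell/\sqrt{t_0})^{i-1}=O(K^{-i\varepsilon})$. Summing over partitions of the grid times among distinct users bounds the probability of (a) by $O(K^{-n\varepsilon})$.

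For (b) and (c), use $O(K^{2\varepsilon})$ overlapping intervals of length $2\ell^2$. On each, the Poisson property gives the respective bounds $O((K\ell\Lambda)^n)$ and $O(K\ell^2\cdot K\ell)$. The three events thus have total probability $O(K^{-1-\varepsilon})$.

The mean number of drops in $(t_0,2t_0]$ is at least $b/K$. This number is bounded by a Poisson variable of bounded mean, whose values above $\Lambda$ contribute $o(1/K)$ to its mean. So a drop occurs in this interval with probability at least $b/(K\Lambda)$.

Let $Y^+$ be the usage of the connected users, computed with every switching circle moved inward by $\ell$. Then $Y^+=Y\le K$ at clear times, while $Y^+>K$ just before every drop. Let $T$ be the first time after the first clear grid time at which $Y^+>K$. By the preceding estimates, the following event, which is determined by the history up to $T$, has probability at least $b/(K\Lambda)$: one has $T\le2t_0$, no request arrives at $T$, and at most $n$ connected users are then within $\ell\Lambda$ of a switching circle.

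On this event, exactly one connected user lies on a shifted circle at time $T$, say the one belonging to $\Gamma_j$. The contribution $S$ of the other users to $Y^+$ satisfies
$$K-c_j<S\le K-c_{j+1}.\tag{10}$$
With conditional probability at least $b$, the Brownian paths of the connected users behave as follows on $[T,T+\ell^2]$:

- The distinguished user stays in $Z_{j+1}$.
- Every other user starting within $\ell$ of a circle $\Gamma_i$ stays in $Z_i\cup Z_{i+1}$, and is in $Z_i$ throughout the second half of the interval.
- No remaining user touches a switching circle.

Indeed, each of the at most $n$ nearby users complies with probability bounded below. Each of the $O(K)$ distant users fails with probability at most $Ce^{-b\Lambda^2}$.

If the paths behave in this way and (c) does not occur, then nobody arrives or leaves during the interval. By (10), nobody is dropped, and $V=K-S-c_{j+1}<c_1$ throughout its second half. Stationarity gives
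$$3t_0B_1\ge\frac{\ell^2}2\Big[\frac b{K\Lambda}-O(K^{-1-\varepsilon})\Big].$$
Hence $P_b\ge\sigma_1B_1\ge bK^{-1-2\varepsilon}/\Lambda$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

### E. Closed-Form Solutions for Scenario With Two MCSs

Let $M=2$ and $1<\rho<\rho_*$. Let $\eta$ be the probability that a user of the unlimited cell reaches $\Gamma_1$ before leaving. By the strong Markov property, $\eta=\int(h-h_0)\,dx/(\pi h(r_1))$, where $h(r_1)$ is the value of $h$ on $\Gamma_1$. Define
$$\kappa=\nu\eta\,\frac{1-1/\rho}{1-1/\rho_*},\qquad \phi_*=u_1\,\frac{\rho_*-\rho}{\rho(\rho_*-1)}.\tag{11}$$

**Lemma 9.** *The only fluid path has no blocking and constant dropping intensity $\kappa$. It satisfies $y\equiv1$ and $\phi_1\equiv\phi_*$.*

*Proof.* Lemma 8 gives $\Delta\equiv0$, so there is no blocking. Write $\beta$ for the dropping intensity, $\phi=\phi_1$, and $p=p_{\Gamma_11}$. Then $\phi=u_1-p*\beta$. By the eigenfunction expansion, $p$ is a positive combination of exponentials with decay rates above $\mu$. Since $y\le1<\rho$, the intensity $\beta$ is not zero. Hence $\phi_{\min}=\inf\phi<u_1$.

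Take times along which $\phi$ tends to $\phi_{\min}$, and take a weak-* limit of the corresponding shifts of $\beta$. The functions $y$ and $\phi$ converge locally uniformly. The limit is therefore a fluid path with $\phi\ge\phi_{\min}=\phi(0)$.

If this path had $y(0)<1$, then (F2) would give $u_1-\phi(0)\le e^{-\mu v}(u_1-\phi(-v))$ for small $v>0$, which is impossible. Thus $y(0)=1$. With $\bar k=\int_0^\infty e^{-\mu s}k_1(s)\,ds$, the function
$$W[\phi-\phi_{\min}]=y-\rho/\rho_*-\bar k\phi_{\min}$$
is then maximal at zero. Lemma 7 gives $\bar k\phi_{\min}=1-\rho/\rho_*$.

For the original path, it follows that $0\le W[\phi-\phi_{\min}]=y-1\le0$. Hence $y\equiv1$ and $\phi\equiv\phi_{\min}$. Equation (7) with no losses gives $\bar ku_1=\rho-\rho/\rho_*$, so $\phi_{\min}=\phi_*$.

Wiener's theorem states that convolution with an integrable function whose Fourier transform never vanishes is injective on $L^\infty$. The transform of $p$ has positive real part, and $p*\beta$ is constant. So $\beta$ is constant.

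Put $\bar q=\int_0^\infty q_{\Gamma_1}(s)\,ds$. From $y\equiv1$ one obtains $\beta\bar q=\rho-1$. Counting the usage after the first visit to $\Gamma_1$ in the unlimited cell gives $\nu\eta\bar q=\rho-\rho/\rho_*$. Hence $\beta=\kappa$. ∎

**Theorem 4.** *Let $M=2$ and $1<\rho<\rho_*$. Then*
$$\lim_{K\to\infty}P_d=\eta\,\frac{1-1/\rho}{1-1/\rho_*}.\tag{12}$$
*Moreover, in distribution,*
$$\frac{K-Y}{K^{1/3}}\longrightarrow\sup_{v\ge0}\big\{\sqrt{a\phi_*}\,F(v)-\kappa\bar c\,v\big\},\tag{13}$$
*where $a=4\sqrt{\pi D}\,r_1(c_1-c_2)^2$, $\bar c=(c_1+c_2)/2$, and $F$ is fractional Brownian motion with $F(0)=0$ and $E(F(v)-F(v'))^2=|v-v'|^{1/2}$.*

*Proof.* Lemmas 6 and 9 and the bound (5) give (12).

The function $G$ jumps upward at losses. Between losses it has derivative $H(t)=\sum_{T_k<t}q'_{\alpha_k}(t-T_k)$. Since $V=K-X+G$,
$$V(0)\ge X(-s)-X(0)+\int_{-s}^0H(t)\,dt\qquad(s\ge0).$$
Equality holds up to an error of $c_1$ when $-s$ is just after the last loss. Since $\kappa>0$, there is a loss in $[-1,0]$ with probability tending to one. On that event,
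$$V(0)=\sup_{0\le s\le1}\Big\{X(-s)-X(0)+\int_{-s}^0H(t)\,dt\Big\}+O(1).\tag{14}$$

*Drift.* Ghosts of age at most $2\delta$ contribute $O(\sqrt\delta)$ to $H(0)/K$ in $L^1$. The rest, cut off by $\chi$, is bounded in $L^2$ and converges by Lemmas 6 and 9. Thus $H(0)/K\to\kappa\int_0^\infty q'_{\Gamma_1}=-\kappa\bar c$ in $L^1$. The maximal ergodic inequality gives
$$\Pr\Big\{\sup_{s>0}\frac1s\int_{-s}^0\Big|\frac{H(t)}K+\kappa\bar c\Big|\,dt>\varepsilon\Big\}\le\frac1\varepsilon E\Big|\frac{H(0)}K+\kappa\bar c\Big|\longrightarrow0.\tag{15}$$

*Tightness.* Put $X_K(v)=K^{-1/3}[X(-K^{-2/3}v)-X(0)]$. By (4), its oscillation on an interval of length $z\in[K^{-4/3},K^{2/3}]$ has eighth moment at most $Cz^2$. Hence $X_K$ is asymptotically equicontinuous on bounded intervals. A dyadic union bound also gives, for $L\ge1$,
$$\Pr\{|X_K(v)|>\varepsilon v\text{ for some }L\le v\le K^{2/3}\}\le C\varepsilon^{-8}L^{-6}.\tag{16}$$

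*Finite-dimensional limits.* Consider a user whose position has a Lipschitz radial density that vanishes at the edge and equals $\varrho$ on $\Gamma_1$. The normal displacement in time $s$ has mean absolute value $2\sqrt{s/\pi}$. The mean square change of this user's bandwidth over time $s\to0$ is therefore
$$(c_1-c_2)^2\cdot2\pi r_1\varrho\cdot2\sqrt{s/\pi}+o(\sqrt s)=a\varrho\sqrt s+o(\sqrt s).\tag{17}$$
The square of the mean change is $O(s)$.

Let $\Theta(X)=\sum_i\zeta_iX_K(v_i)$ be a fixed finite linear combination, and define $\Theta(\hat Y)$ in the same way. Put $Q=a\operatorname{Var}\sum_i\zeta_iF(v_i)$. The variable $\Theta(\hat Y)$ is a centered compound Poisson sum with terms $O(K^{-1/3})$. By (17) and polarization, it is asymptotically normal with variance $u_1Q$.

Given $\mathcal A$, Lemma 2 expresses $\Theta(\hat Y)-\Theta(X)$ as a sum of independent centered terms of size $O(K^{-1/3})$, one for each ghost. For a ghost of age $v\ge\delta$, formula (17) applies with $\varrho=p_{\alpha1}(v)$ and a uniform error $o(\sqrt s)e^{-\mu v}$. By Lemma 1, the ghosts of age at most $2\delta$ contribute $O(\sqrt\delta)+o(1)$ in mean to the conditional variance. Also $\phi_1^{K,\delta}(0)\to\phi_*+O(\sqrt\delta)$ in probability.

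The conditional variance therefore tends to $(u_1-\phi_*)Q$ in probability. Since $\Theta(X)$ is $\mathcal A$-measurable, Lindeberg's theorem gives
$$Ee^{i\Theta(\hat Y)}=e^{-(u_1-\phi_*)Q/2}\,Ee^{i\Theta(X)}+o(1).$$
Hence $Ee^{i\Theta(X)}\to e^{-\phi_*Q/2}$, and $X_K$ converges to $\sqrt{a\phi_*}\,F$ on bounded intervals. Substituting $s=K^{-2/3}v$ in (14) and using (15) and (16) proves (13). ∎

## IV. Numerical Results

This section evaluates the limiting formulas; no simulation is reported. The two-MCS example of [1] has $c_1=1$, $c_2=1/2$, $\sigma_2=0.546313$, and $1/\mu=20$ min. The random walk of [1] has $d=0.08$ and $f=1.1\times10^{-3}$/s. Matching its diffusion coefficient gives $D=0.00132$/min and $\gamma\approx6.15$.

The integrals of $\mu h/\pi$ over Zones 1 and 2 are about $0.206$ and $0.496$. Those of $\mu h_0/\pi$ are about $0.078$ and $0.335$. Hence
$$\rho_*\approx1.86,\qquad\eta\approx0.38.$$
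A large cell with these Brownian users can thus be offered about 85% more traffic than it can carry, while its blocking rate still tends to zero.

Table I lists the limits given by (9), (11), and (12). For static users at the same load, the blocking rate weighted by offered bandwidth tends to $1-1/\rho$ [3].

**Table I. Limits as $K\to\infty$ with two MCSs.**

| Load $\rho$ | Weighted blocking, static | Weighted blocking, Brownian | Dropping rate, Brownian | Density ratio $\phi_*/u_1$ |
|---|---|---|---|---|
| 1.2 | 0.17 | 0 | 0.14 | 0.64 |
| 1.5 | 0.33 | 0 | 0.27 | 0.28 |
| 1.8 | 0.44 | 0 | 0.37 | 0.04 |
| 2.5 | 0.60 | 0.26 | outside range of (12) | outside range of (11) |

The last column explains the threshold. Dropping depletes the users near the switching circle, and their density reaches zero at $\rho_*$. Dropping can then absorb no further traffic, and blocking becomes nonvanishing.

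These results do not contradict the experiment in [1], which uses $K=20$ and steps of positive length. The proofs of Theorems 1 and 3 use Brownian behavior at distances of order $1/K$. This suggests that their rates require $Kd$ to be small, but no result for positive step length is proved here.

## V. Conclusions

A large AMC cell with sharp zone boundaries divides its losses very differently under Brownian and Markovian mobility. No fixed transition rates reproduce the Brownian behavior, because (1) fails by a factor of at least $K^{1-o(1)}$ both for $\rho<1$ and for $1<\rho<\rho_*$. Blocking remains negligible up to the explicit load $\rho_*>1$. In this model, a provider who allocates bandwidth by monitoring only the blocking rate can therefore miss a substantial overload.

With two MCSs and $1<\rho<\rho_*$, the dropping rate and the idle bandwidth have the limits (12) and (13). The corresponding limits for three or more MCSs remain open. So do the decay rates at $\rho=1$ and $\rho=\rho_*$, and the effects of positive step length and hysteresis.
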